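# Query Bounds for Small Gradients in Convex Learning with Biased Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms often run on biased gradients, and their output is commonly certified by a small gradient norm. For a Lipschitz convex loss with exact gradients, the cost of reaching gradient norm $\varepsilon$ is only polylogarithmic in the condition number $\kappa=LR/\varepsilon$, where $L$ is the smoothness and $R$ is the distance to a minimizer. However, it has not been known whether this survives a bias $\delta$ that is a small constant fraction of $\varepsilon$. In this work, we show that it does not. Our main result is that the deterministic query complexity is $\kappa^{\Theta(\delta^2/\varepsilon^2)}$, up to polylogarithmic factors. Consequently, polylogarithmic cost is possible exactly when $\delta/\varepsilon=O(\sqrt{\log\log\kappa/\log\kappa})$. In addition, for losses that are not Lipschitz, we attain the optimal rate $O(\sqrt\kappa)$ under a bias of order $\varepsilon/\sqrt{\log\log\kappa}$. No method can tolerate a bias larger than $\varepsilon$.

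## 1 Introduction

*Biased gradients* arise throughout machine learning, for example from low-precision arithmetic, statistical queries, and robust aggregation over untrusted workers. In each case, the learner receives a vector within distance $\delta$ of the true gradient, and repeating the query does not reduce the error. The learner also needs to know when to stop. Suboptimality cannot be observed, but the gradient norm can be checked to accuracy $\delta$ with one query. This makes a *small gradient* a natural target.

For suboptimality, the effect of bias is well understood. Standard methods keep their rates until they reach an unavoidable error floor [d'Aspremont, 2008, Feldman et al., 2017]. The fast methods for small gradients are more delicate. Recursive regularization passes through about $\log\kappa$ length scales [Allen-Zhu, 2018, Foster et al., 2019], and a bias can do new damage at each scale. To our knowledge, it has been open whether this accumulation is a weakness of these methods or a property of the problem.

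In this work, we settle the question for deterministic methods on Lipschitz losses. The upper bound rests on two observations. First, correcting an approximate solution is a problem of the original form on a smaller ball. Second, if each correction discards the previous regularizer, the errors of the corrections add *in squares*. We can therefore afford about $\varepsilon^2/\delta^2$ corrections. For the lower bound, we build a convex function with structure at $\Theta(\log\kappa)$ scales. We show that an oracle can resist $T$ queries while concealing only $O(\log T)$ scales in each answer.

We make four contributions:

- a recursive method that needs $\kappa^{O(\delta^2/\varepsilon^2)}\log^3\kappa$ queries on Lipschitz losses,
- a lower bound of order $\kappa^{\Omega(\delta^2/\varepsilon^2)}$ for all deterministic methods,
- the resulting threshold on the bias for polylogarithmic complexity, and
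- an $O(\sqrt\kappa)$ method for general smooth losses, whose bias tolerance is optimal up to a factor $O(\sqrt{\log\log\kappa})$.

**Related Work.** Nesterov [2012] drew attention to the gradient norm as a goal in convex optimization. With exact gradients, the optimal complexity is $\Theta(\sqrt\kappa)$ [Nemirovski, 1992, Lan et al., 2023]. Allen-Zhu [2018] introduced recursive regularization for stochastic gradients, and Davis and Drusvyatskiy [2018] extended it to Lipschitz losses. The closest work to ours is Foster et al. [2019]. They show that the statistical cost depends polylogarithmically on $\kappa$, and that one logarithm is necessary for local oracles. These results assume exact or unbiased gradients. In contrast, we show that a constant bias forces a polynomial dependence.

Work on bounded errors has mostly addressed function values. The bound of d'Aspremont [2008] (see also Devolder et al. [2014]) implies gradient norm $\varepsilon$ when $\delta\lesssim\varepsilon/\kappa$. For strongly convex losses, Jambulapati et al. [2021] and Gaucher et al. [2026] combine acceleration with optimal error floors in distance and in function value, respectively. The latter also reduce Byzantine-robust learning to inexact gradient oracles. After one regularization, their floor gives gradient norm $\varepsilon$ when $\delta\lesssim\varepsilon/\sqrt\kappa$. Carrying the bias through recursive regularization by the triangle inequality would still require $\delta\lesssim\varepsilon/\log\kappa$.

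A separate line of work studies errors proportional to the gradient norm [Kornilov et al., 2023, Vasin et al., 2025, Vasin and Gasnikov, 2026]. There, the error vanishes at the solution and can be large elsewhere. We treat uniformly bounded errors, and our hard functions have gradient norm $O(\varepsilon)$ everywhere.

## 2 Problem Formulation

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-smooth, with a minimizer of norm at most $R$. A method accesses $f$ only through an oracle $g$ satisfying
$$\|g(x)-\nabla f(x)\|\le\delta\qquad\forall x\in\mathbb R^n. \tag{1}$$
We write $\kappa:=LR/\varepsilon$ and assume $\kappa\ge16$. The letters $c$ and $C$ denote positive absolute constants, as do the constants hidden in $O(\cdot)$.

**Problem 1.** Given $L,R,\varepsilon,\delta$ and $G\in[\varepsilon,\infty]$, determine the least number $N_G$ of queries with which a deterministic method outputs $\hat x$ satisfying
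$$\|\nabla f(\hat x)\|\le\varepsilon$$
for every dimension $n$, every such $f$ with $\sup_x\|\nabla f(x)\|\le G$, and every oracle satisfying Eq. (1).

Finite $G$ covers, for example, logistic and Huber losses on bounded data. Note that $\delta\le\varepsilon$ is necessary when $G>\varepsilon$. Otherwise, $g\equiv0$ is a valid oracle for a Huber function of slope slightly above $\varepsilon$, whose center can be placed at distance at least $R$ from the output.

**Remark 1.** Our upper bounds allow the error to depend on all previous queries. Our lower bound holds even when $g$ is a fixed function of $x$.

## 3 Recursive Correction and Error Accumulation

Here, we describe the step that both of our methods repeat. All proofs are in Appendix A.

**Definition 1 (Approximate stationarity).** A point $y$ is *$(D,\Gamma)$-stationary* if some $p$ satisfies $\|p-y\|\le D$ and $\|\nabla f(p)\|\le\Gamma$.

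The origin is $(R,0)$-stationary. By smoothness, any $(\varepsilon/(2L),\varepsilon/2)$-stationary point solves Problem 1. Hence, we must shrink $D$ by a factor $2\kappa$ while keeping $\Gamma\le\varepsilon/2$. The following lemma controls the growth of $\Gamma$.

**Lemma 1 (Errors add in squares).** *Let $y$ be $(D,\Gamma)$-stationary and let $\mu>0$. If $\|\nabla f(x)+\mu(x-y)\|\le\theta$, then*
$$\|\nabla f(x)\|^2\le\Gamma^2+(\theta+\mu D)^2 .$$

We locate such an $x$ by inexact proximal steps [Rockafellar, 1976]. Each step uses one of two standard solvers.

**Lemma 2 (Proximal steps).** *Let $h=f+\frac\lambda2\|\cdot-w\|^2$ have minimizer $q$, where $\lambda>0$ and $w$ are known. Let $\tau>0$ satisfy $\tau\ge\delta$. A point within $100\tau/\lambda$ of $q$ can be computed with*

1. *$O((1+G/\tau)^2)$ queries, if $G<\infty$;*
2. *$O(\sqrt{1+L/\lambda}\,\log(2+\lambda r/\tau))$ queries, given a point within distance $r$ of $q$.*

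Together, these lemmas give one correction.

**Lemma 3 (One correction).** *Let $y$ be $(D,\Gamma)$-stationary with $\Gamma\le\varepsilon/2$. Let $B\ge1$, and let $\tau>0$ satisfy $\delta\le\tau\le\varepsilon/2$. A $(D/B,\sqrt{\Gamma^2+(401\tau)^2})$-stationary point can be computed with a number of queries given by either of the bounds*
$$O\!\left(\frac{B^2\varepsilon^2G^2}{\tau^4}\right)\qquad\text{and}\qquad O\!\left(\frac{B^2\varepsilon^2}{\tau^2}\sqrt{1+\frac{LD}{\tau}}\,\log\frac{2B\varepsilon}{\tau}\right). \tag{2}$$

The increase in $\Gamma^2$ does not depend on $B$. A larger bias therefore forces us to use fewer and more expensive corrections.

## 4 Tight Exponent for Lipschitz Losses

Here, we determine the exponent of $\kappa$ in $N_G$ up to a constant factor. Dividing the factor $2\kappa$ equally among the corrections gives the upper bound.

**Theorem 1 (Upper bound).** *If $G<\infty$ and $\delta\le\varepsilon/1000$, then*
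$$N_G\le C\,(G/\varepsilon)^2\,\kappa^{C\delta^2/\varepsilon^2}\log^3\kappa .$$

The lower bound uses a resisting oracle [Nemirovski and Yudin, 1983] with $J$ levels. Each level can contribute a gradient component of size $\sigma\asymp\varepsilon/\sqrt J$, so the oracle can conceal about $J\delta^2/\varepsilon^2$ levels per answer. We first choose which levels to conceal, and then construct the function.

**Choosing the Hidden Levels.** Let $\rho_j:=8^{-j}$ for $j\in[J]$. Points $x_1,x_2,\dots$ arrive one at a time in a pseudometric space $(X,d)$. When $x_t$ arrives, we choose a set $H_t\subseteq[J]$ of *hidden* levels. We call $x_t$ *exposed* at every level outside $H_t$.

**Definition 2 (Good level).** Level $j$ is *good* for $x\in X$ if either no point exposed at level $j$ lies within $3\rho_j$ of $x$, or the earliest such point lies within $\rho_j/20$ of $x$.

**Lemma 4 (Online hiding).** *There is an absolute constant $C_0$ such that, for all $J,T\ge1$, some rule chooses $H_t$ from the distances among $x_1,\dots,x_t$ and has the following properties. For every sequence of at most $T$ points,*

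1. *$|H_t|\le C_0\log(2T)$ for every $t$;*
2. *every $x\in X$ has at least $J/2-C_0$ good levels.*

Intuitively, a method spoils a level by making enough queries at that scale to force an exposure. The rule responds by multiplying the number of queries needed at all finer levels. The counting resembles region growing [Bartal, 1996], and the weights resemble clustering by exponential shifts [Miller et al., 2013]. Here, however, the rule must be deterministic and must work against adaptively chosen points.

**Constructing the Function.** Let $u_{j,s}$, for $j\in[J]$ and $s\in[T]$, be orthonormal vectors, and let $U_j$ have columns $u_{j,1},\dots,u_{j,T}$. For a constant $M$, define
$$r_j:=RM^{-j},\quad z_j(x):=\frac{U_j^\top x}{r_j},\quad \psi(z):=\sqrt{1+\|z\|^2},\quad \nu(z):=\frac{(1,z)}{\psi(z)} .$$
We compare points through the features $\xi_j(x):=\big(\tfrac14\rho_i\,\nu(z_i(x))\big)_{i<j}$. Set
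$$d_j(x,x'):=\|\xi_j(x)-\xi_j(x')\|,\qquad d:=d_{J+1}.$$
Since $\nu$ takes values in the unit sphere,
$$d_j\le d\le d_j+\rho_j. \tag{3}$$

Each level $j$ has *centers* $x_s$, indexed by $s\in S_j\subseteq[T]$, whose pairwise $d$-distances exceed $2\rho_j$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. With $e_s$ the standard basis of $\mathbb R^T$, define
$$\beta_j(x):=\sum_{s\in S_j}\chi\!\left(\frac{d_j(x,x_s)^2}{\rho_j^2}\right)e_s,\qquad f:=\sigma\sum_{j=1}^Jr_j\big[\psi(z_j)+\psi(z_j-\beta_j)\big]. \tag{4}$$

**Lemma 5 (Hard functions).** *For a sufficiently large absolute constant $M$, every function in Eq. (4) has the following properties.*

1. *It is convex, $3\sigma\sqrt J$-Lipschitz and $(4\sigma M^J/R)$-smooth, and it has a minimizer of norm at most $R$.*
2. *If $s\in S_j$, $\langle u_{j,s},x_s\rangle=0$ and $d(x,x_s)\le\rho_j/20$, then $\|U_j^\top\nabla f(x)\|>\sigma/5$.*
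3. *Let $\tilde f$ be obtained by deleting centers, and let $H\subseteq[J]$. Suppose that, for each $j\notin H$, all deleted level-$j$ centers are at $d$-distance more than $2\rho_j$ from $x$. Then $\|\nabla f(x)-\nabla\tilde f(x)\|\le3\sigma\sqrt{|H|}$.*

Property 2 says that a center creates a gradient component nearby. Property 3 says that new centers can be inserted without contradicting earlier answers. With Lemmas 4 and 5, we obtain our main result.

**Theorem 2 (Lower bound).** *There are absolute constants $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $G\ge30\varepsilon$,*
$$N_G\ge\tfrac12\,\kappa^{c\delta^2/\varepsilon^2}-1 .$$

Taking logarithms in Theorems 1 and 2 gives the following.

**Corollary 1 (Bias thresholds).** *Fix $G/\varepsilon\in[30,\infty)$ and let $\kappa\to\infty$.*

1. *For fixed $\delta/\varepsilon\in(0,1/1000]$, we have $N_G=\kappa^{\Theta(\delta^2/\varepsilon^2)}$.*
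2. *$N_G=\kappa^{o(1)}$ if and only if $\delta=o(\varepsilon)$.*
3. *$N_G=(\log\kappa)^{O(1)}$ if and only if $\delta/\varepsilon=O(\sqrt{\log\log\kappa/\log\kappa})$.*

On the same class, the projected subgradient method reaches suboptimality $O(\varepsilon R)$ with $O(G^2/\varepsilon^2)$ queries for any $\delta\le\varepsilon$. Thus, a constant bias separates the two goals polynomially.

## 5 Accelerated Bound for General Losses

Here, we drop the Lipschitz assumption. Corrections on small balls are now much cheaper than corrections on large balls, so later corrections can shrink $D$ by much larger factors. As a result, $O(\log\log\kappa)$ corrections suffice at no extra cost in the rate.

**Theorem 3 (Accelerated bound).** *If $\delta\le\varepsilon/2000$, then*
$$N_\infty\le C\,\kappa^{\frac12+C\exp(-c\varepsilon^2/\delta^2)} .$$
*In particular, $N_\infty=O(\sqrt\kappa)$ whenever $\delta\le c\,\varepsilon/\sqrt{\log\log\kappa}$.*

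The rate $\sqrt\kappa$ cannot be improved even for $\delta=0$ [Nemirovski, 1992].

**Remark 2.** We do not know whether the factor $\sqrt{\log\log\kappa}$ is necessary. Theorem 2 does not decide this, because its exponent is below $1/2$ for small bias.

## 6 Conclusion

We determined, up to a constant in the exponent, the price of bias for making the gradient of a Lipschitz convex loss small. The errors of successive corrections add in squares, and no deterministic method can do essentially better. For general smooth losses, the same recursion attains the optimal rate with nearly optimal bias tolerance. The constants have not been optimized. The sharp constant in the exponent, lower bounds for randomized methods, and the question in Remark 2 remain open.

## A Proofs

### A.1 Proof of Lemma 1

Let $p$ be as in Definition 1. Put $v=\nabla f(x)$, $a=\nabla f(p)$ and $r=v+\mu(x-p)$, so that $\|r\|\le\theta+\mu D$. Monotonicity of $\nabla f$ gives $\langle v-a,r-v\rangle\ge0$. This is equivalent to $\|v-\frac{a+r}2\|\le\frac12\|a-r\|$. Hence,
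$$\|v\|\le\tfrac12\big(\|a+r\|+\|a-r\|\big)\le\sqrt{\|a\|^2+\|r\|^2},$$
by the Cauchy–Schwarz inequality and the parallelogram law. ∎

### A.2 Proof of Lemma 2

*Part 1.* The minimizer $q$ lies in the ball of radius $G/\lambda$ about $w$. On this ball, the inexact gradient of $h$ has norm at most $G':=2G+\delta$. Run projected gradient descent on the ball with steps $\gamma_k=2/(\lambda(k+1))$, $k\ge1$. Let $\ell_k$ be the distance from the $k$-th iterate to $q$.

Strong convexity and the inequality $2\delta\ell_k\le\lambda\ell_k^2+\delta^2/\lambda$ give
$$\ell_{k+1}^2\le(1-\gamma_k\lambda)\ell_k^2+\gamma_k\delta^2/\lambda+\gamma_k^2G'^2 .$$
Multiplying by $k(k+1)$ and summing yields $\lambda^2\ell_{k+1}^2\le\delta^2+4G'^2/(k+1)$. Take $k=\lceil G'^2/\tau^2\rceil$.

*Part 2.* We use d'Aspremont [2008, Theorem 2.2] in the following form. Suppose $h$ is convex and $L'$-smooth, with gradient errors at most $\delta$. On a Euclidean ball of radius $r$, the accelerated method started at the center returns, after $k$ queries, a point whose suboptimality on the ball is at most $2L'r^2/k^2+6\delta r$.

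Take $L'=L+\lambda$ and a ball containing $q$. By strong convexity, the squared distance from the output to $q$ is at most
$$\frac{4L'r^2}{\lambda k^2}+\frac{12\delta r}{\lambda}.$$
This is at most $r^2/4$ when $k^2\ge32L'/\lambda$ and $r\ge100\tau/\lambda$. As in Jambulapati et al. [2021], restart with a halved radius until $r\le100\tau/\lambda$. ∎

### A.3 Proof of Lemma 3

Set $\mu=\tau/D$, $\Lambda=100B\mu$ and $F=f+\frac\mu2\|\cdot-y\|^2$. Define the Moreau envelope
$$\Phi(w)=\min_x\Big\{F(x)+\tfrac\Lambda2\|x-w\|^2\Big\},$$
with minimizer $q(w)$. Then $\Phi$ is $\Lambda$-smooth, $\min\Phi=\min F$, and
$$\nabla\Phi(w)=\Lambda(w-q(w))=\nabla F(q(w)).$$

Start at $w_0=y$. Using Lemma 2 with $\lambda=\Lambda+\mu$, compute $w_{t+1}$ within $100\tau/\Lambda=D/B$ of $q(w_t)$. Return $w_{t+1}$ as soon as $\|w_{t+1}-w_t\|\le3D/B$.

*Correctness.* At termination, $\|\nabla F(q(w_t))\|\le4\Lambda D/B=400\tau$. Lemma 1 gives $\|\nabla f(q(w_t))\|^2\le\Gamma^2+(401\tau)^2$, and the output is within $D/B$ of $q(w_t)$.

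*Cost.* Write $w_{t+1}=w_t-(\nabla\Phi(w_t)+\zeta_t)/\Lambda$, where $\|\zeta_t\|\le100\tau$. If the method does not stop at step $t$, then $\|\nabla\Phi(w_t)\|>200\tau$. Smoothness gives
$$\Phi(w_{t+1})\le\Phi(w_t)-\frac{\|\nabla\Phi(w_t)\|^2-\|\zeta_t\|^2}{2\Lambda}\le\Phi(w_t)-\frac{\tau^2}{\Lambda}.$$

The point $p$ of Definition 1 satisfies $\|\nabla F(p)\|\le\Gamma+\tau\le\varepsilon$. Therefore,
$$\Phi(y)-\min\Phi\le F(p)-\min F+\frac{\Lambda D^2}{2}\le\frac{\varepsilon^2}{2\mu}+\frac{\Lambda D^2}2=O\!\left(\frac{B^2\varepsilon^2}{\Lambda}\right).$$
Thus, there are $O(B^2\varepsilon^2/\tau^2)$ steps. Since $\|\nabla\Phi\|^2\le2\Lambda(\Phi-\min\Phi)$, each step also has $\|w_t-q(w_t)\|=O(B\varepsilon/\Lambda)$. The two parts of Lemma 2 now give Eq. (2). ∎

### A.4 Proof of Theorem 1

Apply Lemma 3 a total of $K$ times, starting from the origin, with
$$K=\min\Big\{\Big\lfloor\frac{\varepsilon^2}{10^6\delta^2}\Big\rfloor,\lceil\log2\kappa\rceil\Big\},\qquad\tau=\frac{\varepsilon}{1000\sqrt K},\qquad B=(2\kappa)^{1/K}.$$
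The first entry of the minimum is infinite if $\delta=0$. We have $\tau\ge\delta$, and throughout, $\Gamma\le401\tau\sqrt K<\varepsilon/2$. The final radius is $R/(2\kappa)=\varepsilon/(2L)$, so the output solves Problem 1.

By Eq. (2), the total cost is $O(K^3B^2G^2/\varepsilon^2)$. Finally, $B^2\le\max\{e^2,(2\kappa)^{4\cdot10^6\delta^2/\varepsilon^2}\}$. ∎

### A.5 Proof of Lemma 4

Define the absolute constants
$$c_1=e^{-3}(1-e^{-1/80}),\qquad c_2=\tfrac1{80}e^{-2}(1-e^{-c_1}),\qquad P=\frac2{c_2},\qquad\eta=\frac1{24P}.$$

**The rule.** For every $x\in X$, set $A_j(x,0)=b_j(x,0)=0$, and define recursively
$$\begin{aligned}
\Theta_j(x,t)&=T\exp\Big(\eta\sum_{i<j}\big(Pb_i(x,t)-1\big)\Big),\\
\omega_j(x,t)&=\frac{e^{-d(x,x_t)/\rho_j}}{\Theta_j(x_t,t-1)},\\
A_j(x,t)&=A_j(x,t-1)+\omega_j(x,t),\\
b_j(x,t)&=b_j(x,t-1)+\big(e^{-A_j(x,t-1)}-e^{-A_j(x,t)}\big)\min\Big\{1,\frac{d(x,x_t)}{\rho_j}\Big\}.
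\end{aligned}$$
The first formula is used for $j\le J+1$, and the others for $j\le J$. Let
$$H_t=\{j:A_j(x_t,t)<1\}.$$
This depends only on the distances among $x_1,\dots,x_t$. By telescoping, $0\le b_j\le1$. Both $b_j$ and $\Theta_j$ are nondecreasing in $t$, and $\Theta_{j+1}/\Theta_j\in[1/2,2]$.

**Step 1: nearby points have comparable $\Theta_j$.** Fix $j$ and points $x,x'$ with $\theta:=d(x,x')/\rho_j\le1$. Write
$$\pi_s=e^{-A_j(x,s-1)}\big(1-e^{-\omega_j(x,s)}\big),$$
and define $\pi_s'$ in the same way at $x'$. The values of $\omega_j$ at the two points differ by a factor of at most $e^\theta$. Using concavity of $1-e^{-\omega}$ and $e^\theta-1\le2\theta$, we obtain
$$\pi_s'\ge\pi_s\,e^{-\theta-2\theta A_j(x,s-1)}\ge\pi_s\big(1-\theta-2\theta A_j(x,s-1)\big).$$
Also, $\sum_s\pi_s\le1$ and $\sum_s\pi_sA_j(x,s-1)\le\int_0^\infty ae^{-a}\,da=1$. Hence $\sum_s(\pi_s-\pi'_s)_+\le3\theta$.

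The minimum in the definition of $b_j$ changes by at most $\theta$. By symmetry,
$$|b_j(x,t)-b_j(x',t)|\le4d(x,x')/\rho_j,$$
and this is trivial when $\theta>1$. Summing over coarser levels shows that $\log\Theta_j(\cdot,t)$ is $1/(2\rho_j)$-Lipschitz. With $q_j:=d(x,x_t)/\rho_j$, it follows that
$$e^{-3q_j/2}\le\omega_j(x,t)\,\Theta_j(x,t-1)\le e^{-q_j/2}. \tag{5}$$

**Step 2: a potential bound.** Fix $x$ and omit it from the notation. Put
$$W_j=\sum_{i=j}^{J+1}\Theta_i,\qquad V_j=\frac{W_j}{\Theta_j}.$$
Then $V_{J+1}=1$ and $V_j=1+e^{\eta(Pb_j-1)}V_{j+1}$. Initially, $V_j(0)\le(1-e^{-\eta})^{-1}\le2/\eta$. We claim that
$$V_{j+1}(t)\le\frac2\eta\big(1+A_j(t)\big)\quad(j\in[J]),\qquad V_1(t)\le\frac3\eta. \tag{6}$$

We prove the first inequality by induction on $t$ and, for fixed $t$, by downward induction on $j$. The case $j=J$ is trivial. Let $\Delta$ denote the increment from $t-1$ to $t$. For $A,\omega\ge0$, we have $e^{-A}(1-e^{-\omega})(1+A+\omega)\le2\omega$, and so
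$$\big(1+A_i(t)\big)\Delta b_i\le2\omega_i(t)\min\{1,q_i\}.$$

Suppose the claim holds at time $t$ for index $i$. The recursion for $V_i$ gives
$$\begin{aligned}
\Delta V_i&\le2\eta P\,\Delta b_i\,V_{i+1}(t)+\frac{\Theta_{i+1}(t-1)}{\Theta_i(t-1)}\Delta V_{i+1}\\
&\le8P\omega_i(t)\min\{1,q_i\}+\frac{\Theta_{i+1}(t-1)}{\Theta_i(t-1)}\Delta V_{i+1}.
\end{aligned}$$
If the claim holds at time $t$ for all $i\ge k$, multiply by $\Theta_i(t-1)$, sum over $i\ge k$, and apply Eq. (5):
$$\Theta_k(t-1)\Delta V_k\le8P\sum_{i=k}^Je^{-q_i/2}\min\{1,q_i\}\le24P\,e^{-q_k/4}=\frac{e^{-q_k/4}}\eta. \tag{7}$$
The second inequality uses $\sum_ie^{-q_i/4}\min\{1,q_i\}\le3$. Indeed, $q_{i+1}=8q_i$, so the terms with $q_i\le1$ sum to at most $8/7$, and the others sum to less than $1$.

Taking $k=j+1$ in Eq. (7) and applying Eq. (5) again gives
$$\Delta V_{j+1}\le\frac{2e^{-2q_j}}{\eta\,\Theta_j(t-1)}\le\frac2\eta\,\omega_j(t).$$
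This closes the induction. Taking $k=1$ gives $\Delta V_1\le1/(\eta T)$, which proves the second inequality in Eq. (6).

**Step 3: few levels are hidden.** Evaluate all quantities at $(x_t,t)$, and let $j\in H_t$. Since
$$1/\Theta_j(x_t,t-1)=\omega_j\le A_j<1,$$
we have $W_j\ge\Theta_j>1$. By Eq. (6), $V_j\le1+8/\eta\le9/\eta$. Therefore,
$$W_{j+1}=(1-1/V_j)W_j\le(1-\eta/9)W_j .$$
The sequence $W_j$ is decreasing in $j$ and starts at $W_1\le3T/\eta$. Hence,
$$|H_t|\le1+(9/\eta)\log(3T/\eta).$$

**Step 4: a level that is not good has $b_j\ge c_2$.** Suppose $j$ is not good for $x$. Let $x_t$ be the earliest point within $3\rho_j$ of $x$ that is exposed at level $j$. Then $d(x,x_t)>\rho_j/20$.

Call an index $s\le t$ *inner* if $d(x,x_s)\le\rho_j/80$, and *outer* otherwise. Level $j$ is hidden at every inner index, and inner points are within $\rho_j/40$ of each other. The hiding condition at the last inner index, if there is one, gives
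$$\sum_{s\text{ inner}}\frac1{\Theta_j(x_s,s-1)}<e^{1/40}.$$

Inner points are at distance more than $3\rho_j/80$ from $x_t$. They therefore contribute at most $e^{-1/80}$ to $A_j(x_t,t)$, which is at least $1$. Thus, the outer points contribute at least $1-e^{-1/80}$ to $A_j(x_t,t)$, and at least $c_1$ to $A_j(x,t)$.

The inner contribution to $A_j(x,t)$ is less than $2$. Let $O_s$ be the outer contribution to $A_j(x,s)$. Then
$$b_j(x,t)\ge\frac{e^{-2}}{80}\sum_{s\text{ outer}}\big(e^{-O_{s-1}}-e^{-O_s}\big)=\frac{e^{-2}}{80}\big(1-e^{-O_t}\big)\ge c_2 .$$

**Step 5: counting.** At the final time, Eq. (6) gives $\Theta_{J+1}\le W_1\le3T/\eta$. Taking logarithms,
$$P\sum_{j=1}^Jb_j\le J+\eta^{-1}\log(3/\eta).$$
Since $Pc_2=2$, Step 4 shows that at most $J/2+(2\eta)^{-1}\log(3/\eta)$ levels are not good. ∎

### A.6 Proof of Lemma 5

Primes denote derivatives along a line.

**Derivative bounds.** Consider a line through $z$ with direction $v$. Let $v_\perp$ be the component of $(0,v)$ orthogonal to $\nu(z)$. Direct computation gives
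$$\nu'=\frac{v_\perp}\psi,\qquad\psi''=\frac{\|v_\perp\|^2}\psi,\qquad|\psi'|\le\|v\|\le\psi\|v_\perp\|.$$
Differentiating $\psi\nu=(1,z)$ twice gives $\psi\nu''=-\psi''\nu-2\psi'\nu'$. Consequently,
$$\|\nu'\|^2\le\psi''\le\|v\|^2,\qquad\|\nu''\|\le3\psi''. \tag{8}$$

By Eq. (3), the summands of $\beta_j$ have disjoint supports, so $\|\beta_j\|\le1$. As a function of $\xi_j$, the map $\beta_j$ has first and second derivatives of norm $O(\rho_j^{-1})$ and $O(\rho_j^{-2})$. Write $\psi_i=\psi(z_i)$. The chain rule and Eq. (8) give an absolute constant $C_\chi$ with
$$\max\{\|\beta_j'\|^2,\|\beta_j''\|\}\le C_\chi\sum_{i<j}64^{j-i}\psi_i'',\qquad\Big\|\frac{\partial\beta_j}{\partial z_i}\Big\|\le C_\chi64^{j-i}. \tag{9}$$
Put $k_0=1$ and $k_l=C_\chi(64/M)^l$ for $l\ge1$. Choose $M>64$ so large that $\sum_{l\ge1}k_l\le1/100$.

**Property 1.** Since $\psi$ is convex, $1$-Lipschitz and $1$-smooth,
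$$-\|\beta_j''\|\le\big(\psi(z_j-\beta_j)\big)''\le2\|z_j'\|^2+2\|\beta_j'\|^2+\|\beta_j''\|.$$
Multiply by $\sigma r_j$, sum over $j$, and apply Eq. (9). Along a line of unit speed, we obtain
$$0\le\tfrac{99}{100}\,\sigma\sum_ir_i\psi_i''\le f''\le4\sigma\sum_ir_i\|z_i'\|^2\le\frac{4\sigma}{r_J}.$$
This proves convexity and smoothness.

Let $\varphi_j=\sigma r_j\psi(z_j-\beta_j)$. By Eq. (9),
$$\|U_i^\top\nabla\varphi_j\|\le\sigma k_{j-i}\quad(i\le j),\qquad U_i^\top\nabla\varphi_j=0\quad(i>j). \tag{10}$$
Therefore,
$$\big\|U_i^\top\nabla f-\sigma\big[\nabla\psi(z_i)+\nabla\psi(z_i-\beta_i)\big]\big\|\le\sigma/100, \tag{11}$$
which gives $\|\nabla f\|\le3\sigma\sqrt J$.

Finally, $f$ depends only on the projection $\Pi x$ onto the span of the $u_{j,s}$. We have $f(x)\ge\sigma\|\Pi x\|$ and $f(0)\le3\sigma\sum_jr_j\le\sigma R$. Hence, a minimizer of norm at most $R$ exists.

**Property 2.** Put $z=z_j(x)$. Since $d_j(x,x_s)\le\rho_j/20$, we have $\beta_j(x)=e_s$.

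Suppose $\|z-e_s/2\|<1/4$. Then $\langle e_s,z\rangle>1/4$ and $\psi(z)<5/4$, so the $e_s$-coordinate of $\nu(z)$ exceeds $1/5$. The same coordinate of $\nu(z_j(x_s))$ is zero. This forces $d(x,x_s)>\rho_j/20$, a contradiction. Thus $\|z-e_s/2\|\ge1/4$.

The convex function $\psi(\cdot)+\psi(\cdot-e_s)$ is minimized at $e_s/2$. On the ball of radius $1/4$ about that point, each summand has Hessian at least $(4/5)^3I\succeq I/2$. By convexity, the gradient has norm at least $1/4$ outside the open ball. Eq. (11) now gives
$$\|U_j^\top\nabla f(x)\|\ge\sigma(1/4-1/100)>\sigma/5.$$

**Property 3.** For $j\notin H$, Eq. (3) shows that the deleted summands vanish near $x$. For $j\in H$, both versions of $\varphi_j$ satisfy Eq. (10). Hence,
$$\|U_i^\top(\nabla f-\nabla\tilde f)(x)\|\le2\sigma\sum_{j\in H,\ j\ge i}k_{j-i}.$$
By Young's convolution inequality, the Euclidean norm of the right side over $i$ is at most $2\sigma\sqrt{|H|}\sum_{l\ge0}k_l\le3\sigma\sqrt{|H|}$. ∎

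### A.7 Proof of Theorem 2

Set
$$J=\lfloor\log_M(\kappa/40)\rfloor,\qquad\sigma=10\varepsilon/\sqrt J .$$
Choose $\kappa_0$ so that $J\ge\max\{1,4C_0,\frac12\log_M\kappa\}$. By Lemma 5, every function in Eq. (4) is then convex, $L$-smooth and $30\varepsilon$-Lipschitz, with a minimizer of norm at most $R$.

Consider a deterministic method that makes $T-1$ queries, where
$$900\,C_0\log(2T)\le J\delta^2/\varepsilon^2. \tag{12}$$
We show that it fails in dimension $n=(J+1)T$. We may assume that its queries $x_1,\dots,x_{T-1}$ are distinct. Denote its output by $x_T$.

**The oracle.** When $x_t$ arrives, proceed as follows.

1. Choose orthonormal $u_{1,t},\dots,u_{J,t}$, orthogonal to $x_1,\dots,x_t$ and to all earlier $u_{j,s}$.
2. If $t<T$, choose $H_t$ by Lemma 4 for the pseudometric $d$. If $t=T$, set $H_T=\emptyset$.
3. For each $j\notin H_t$, make $x_t$ a level-$j$ center if no earlier point exposed at level $j$ lies within $2\rho_j$ of it.
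4. If $t<T$, answer $\nabla f_t(x_t)$, where $f_t$ is the function in Eq. (4) with the centers chosen so far.

These steps do not depend on future choices. Indeed, all later directions are orthogonal to $x_1,\dots,x_t$, so the distances among these points are already determined. Moreover, $f_t$ is even in each later coordinate, and these coordinates vanish at $x_t$. Hence, $\nabla f_t(x_t)$ is also determined. Step 3 ensures the required separation of the centers. Let $f=f_T$.

**The answers are valid.** Let $t<T$. If $j\notin H_t$, every later level-$j$ center is at distance more than $2\rho_j$ from $x_t$. By Property 3 of Lemma 5, Lemma 4 and Eq. (12),
$$\|\nabla f(x_t)-\nabla f_t(x_t)\|\le30\varepsilon\sqrt{C_0\log(2T)/J}\le\delta .$$
Define $g(x_t)=\nabla f_t(x_t)$ at the queries and $g=\nabla f$ elsewhere. This fixed oracle satisfies Eq. (1) and reproduces the run.

**The output has a large gradient.** Apply Lemma 4 to $x_1,\dots,x_{T-1}$. At least $J/2-C_0\ge J/4$ levels are good for $x_T$. Let $j$ be one of them.

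If no query exposed at level $j$ lies within $3\rho_j$ of $x_T$, then $x_T$ is itself a level-$j$ center. Otherwise, the earliest such query $x_s$ lies within $\rho_j/20$ of $x_T$. No earlier exposed query can then lie within $2\rho_j$ of $x_s$, so $x_s$ is a center.

In both cases, Property 2 of Lemma 5 gives $\|U_j^\top\nabla f(x_T)\|>\sigma/5$. Summing squares over the good levels,
$$\|\nabla f(x_T)\|>\frac\sigma5\sqrt{\frac J4}=\varepsilon .$$

Thus, Eq. (12) must fail for $T=N_G+1$. The theorem follows with $c=1/(1800\,C_0\log M)$. ∎

### A.8 Proof of Theorem 3

Let
$$K=\Big\lfloor\Big(\frac{\varepsilon}{2000\,\delta}\Big)^2\Big\rfloor,\qquad S=\max\big\{2,(2\kappa)^{1.1^{1-K}}\big\},$$
with $K=\infty$ and $S=2$ if $\delta=0$. Define
$$Q_0=1,\qquad Q_{k+1}=\min\{2\kappa,\,SQ_k^{1.1}\}.$$
Until the cap is reached, $\log Q_k\ge1.1^{k-1}\log S$ for $k\ge1$. Hence, $Q_k=2\kappa$ for some finite $k\le K$, and we stop at the first such index.

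Correction $k=0,1,\dots$ applies Lemma 3 with
$$D_k=\frac R{Q_k},\qquad B_k=\frac{Q_{k+1}}{Q_k}\le SQ_k^{1/10},\qquad\tau_k=\max\Big\{\delta,\frac{2^{-k}\varepsilon}{2000}\Big\}.$$
Since $\sum_k\tau_k^2\le\frac73(\varepsilon/2000)^2$, we have $\Gamma<\varepsilon/2$ throughout. The final radius is $\varepsilon/(2L)$, so the output solves Problem 1.

For the cost, note that $\varepsilon/\tau_k=O(2^k)$ and $LD_k\ge\varepsilon/2\ge\tau_k$. Also, $\log(2B_k\varepsilon/\tau_k)=O(\sqrt{2^kB_k})$. By Eq. (2), correction $k$ costs
$$O\big(8^kB_k^{5/2}\sqrt{\kappa/Q_k}\big)=O\big(S^{5/2}\sqrt\kappa\;8^kQ_k^{-1/4}\big).$$
Because $S\ge2$, the numbers $Q_k$ grow doubly exponentially before the cap. The sum of $8^kQ_k^{-1/4}$ over the corrections is therefore bounded by an absolute constant. The total cost is
$$O\big(S^{5/2}\sqrt\kappa\big)=O\big(\kappa^{1/2+3\cdot1.1^{-K}}\big),$$
which proves the first claim. If $\delta\le c\,\varepsilon/\sqrt{\log\log\kappa}$ for a small enough $c$, then $1.1^{-K}=O(1/\log\kappa)$, and the cost is $O(\sqrt\kappa)$. ∎
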